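\documentclass{amsart}
\usepackage{amssymb,geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\D}{\mathcal D}
\newcommand{\E}{\mathcal E}
\newcommand{\NN}{\mathcal N}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}

\title[Waves with Kelvin--Voigt inclusions and time delay]{Sharp decay rates for boundary stabilized waves with one, two or more convex Kelvin--Voigt inclusions and time delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Wave equation; Kelvin--Voigt damping; Boundary feedback; Time delay; Optimal decay.}
\subjclass{35L05; 35B35; 93D15; 93D20}

\begin{document}

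\begin{abstract}
We study the wave equation in a bounded convex domain of $\R^d$, $d\ge2$, with velocity feedback on the whole boundary. The domain contains smooth Kelvin--Voigt inclusions, across whose boundaries the viscosity jumps. Each damping may include a delayed term of strictly smaller weight. With one convex inclusion, the energy decays exponentially. With two interior convex inclusions, the energy of classical solutions is $O(t^{-4})$, under no assumption on curvature. If the two inclusions may meet the boundary, while a shortest segment between them stays in the domain, it is $O(t^{-3})$. With three or more, it is $O(t^{-2})$. Each of these powers is attained within its class, in every dimension. For interior inclusions of arbitrary smooth shape with connected complement, exponential stability holds if and only if it holds when the inclusions are replaced by rigid obstacles.
\end{abstract}

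\maketitle
\tableofcontents

\section{Introduction}

A piece of viscoelastic material dissipates energy, yet inserting it into a stabilized structure can slow down the decay of vibrations. At high frequency a Kelvin--Voigt material is very stiff. When it has a sharp edge, it reflects almost all of an incoming wave and may keep that wave away from the controller. Ghader, Nasser and Wehbe \cite{GNW} studied a string clamped at one end, with a partly delayed feedback at the other. They proved exponential decay when the viscoelastic part is adjacent to the clamped end, and energy decay of order $t^{-4}$ when it lies in the interior. They obtained $t^{-4}$ also for a clamped string with a delay in the viscous stress. After reflection about the clamped end, their first two configurations become a string controlled at both ends and containing, respectively, one and two viscoelastic inclusions.

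This paper determines what becomes of that alternative in higher dimensions. Let $\Omega\subset\R^d$, $d\geq2$, be bounded, open and convex, with boundary $\Gamma$ and outer normal $\nu$. A \emph{body} is the closure of a bounded $C^\infty$ domain. Let $K_1,\dots,K_N$ be pairwise disjoint bodies, let $K$ be their union, and put $V=\Omega\cap\operatorname{int}K$. For $\tau>0$ we consider
\begin{equation}\label{sys}
\left\{\begin{array}{ll}
u_{tt}-\dv\sigma=0,&\text{in }\Omega\times(0,\infty),\\[3pt]
\sigma=\nabla u+\mathbf 1_V\big(\delta_1\nabla u_t(t)+\delta_2\nabla u_t(t-\tau)\big),&\text{in }\Omega\times(0,\infty),\\[3pt]
\sigma\cdot\nu=-\delta_3u_t(t)-\delta_4u_t(t-\tau),&\text{on }\Gamma\times(0,\infty),
\end{array}\right.
\end{equation}
with prescribed initial state and history. The coefficients are real, and throughout we assume
\begin{equation}\tag{H}
|\delta_2|<\delta_1,\qquad|\delta_4|<\delta_3,
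\end{equation}
\begin{equation}\tag{G}
\text{each $K_j$ is contained in $\Omega$, or is convex with interior meeting $\Omega$.}
\end{equation}
The energy is
\[
E(t)=\frac12\int_\Omega\big(|u_t|^2+|\nabla u|^2\big)dx+\frac12\int_{t-\tau}^t\Big(\delta_1\int_V|\nabla u_t|^2+\delta_3\int_\Gamma|u_t|^2\Big)ds .
\]

In 1998, Liu and Liu \cite{LL} showed that discontinuous local Kelvin--Voigt damping does not stabilize a string exponentially. In 2014, Alves \emph{et al.} \cite{AMSV} found that, for a string which also has a frictional part, exponential stability depends on the order of the components. For delayed feedback, conditions of type (H) and the energy above go back to Nicaise and Pignotti \cite{NP06}. In 2016, the same authors \cite{NP16} combined a boundary delay with a \emph{smooth} Kelvin--Voigt coefficient in several dimensions and obtained exponential decay. Abstract resolvent bounds for passive couplings were later given in \cite{NPS}.

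For discontinuous coefficients in several dimensions, the closest results concern the problem
\[
u_{tt}-\dv\big(\nabla u+a(x)\nabla u_t\big)=0,\qquad u|_\Gamma=0,
\]
when the damped region satisfies the geometric control condition. In 2020, Burq \cite{B} proved energy decay of order $t^{-1}$. Burq and Sun \cite{BS} improved this to $t^{-2}$ for a smooth interface disjoint from $\Gamma$. They showed that $t^{-2}$ is optimal when the elastic region is a ball, and explained the difference from the one-dimensional rate $t^{-4}$ by rays meeting the interface obliquely. In their setting the elastic region is enclosed by the viscoelastic one. In \eqref{sys}, a wave may instead escape to $\Gamma$, and the rate results from a competition between escape and absorption.

For convex inclusions we prove the following (Theorems \ref{T-any}, \ref{T-convex} and \ref{T-opt}). The polynomial rates refer to data in the domain of the generator.
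\begin{center}
\medskip
\begin{tabular}{l|c}
Convex inclusions&Energy decay\\\hline
$N=1$&exponential\\
$N=2$, both contained in $\Omega$&$t^{-4}$\\
$N=2$, joined by a shortest segment lying in $\Omega$&$t^{-3}$\\
$N\ge3$&$t^{-2}$
\end{tabular}
\medskip
\end{center}
Each power is the exact rate for some configuration in its row, in every dimension $d\ge2$. We do not claim that it is exact for all of them. Thus the rate of \cite{GNW} survives for every interior convex pair, and it can be lost in two different ways. We also treat inclusions of any shape allowed by (G). The bound $t^{-2}$ remains true. Moreover, up to the level $\lambda^{1/2}$, the resolvent at frequency $\lambda$ has the same size as for rigid obstacles without delay (Theorem \ref{T-comp}). This gives a necessary and sufficient condition for exponential stability when $\R^d\setminus K$ is connected. To our knowledge these results are new even for $\delta_2=\delta_4=0$, although the exponent $2$ and its relation to oblique rays are due to \cite{BS}.

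The exponents have a simple heuristic explanation. A wave of frequency $\lambda$ meeting an interface at an angle $\theta\geq\lambda^{-1/2}$ from the normal loses a fraction $(\lambda\theta)^{-1}$ of its energy. It leaves the gap between two interior convex inclusions at a rate at least $\theta$, and the sum of the two rates is at least $\lambda^{-1/2}$. If the gap is closed laterally by $\Gamma$, the feedback acts at grazing incidence and the escape rate falls to $\theta^2$. The minimum of the sum is then of order $\lambda^{-2/3}$.

The proofs use a degenerate Morawetz multiplier, in the spirit of the work of Chandler-Wilde \emph{et al.} \cite{CSGS} on rigid obstacles with parallel faces. We justify it by one-sided difference quotients, an idea of Savar\'e \cite{S}. This multiplier only detects the escape rate $\theta^2$. To reach $t^{-4}$ we construct a monotone vector field tangent to both inclusions, and use a bounded function of it in a positive commutator argument of Mourre type \cite{M}.

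Section \ref{S2} contains well-posedness, strong stability and the basic estimates. Section \ref{S3} deals with general shapes, and Section \ref{S4} with one or two convex inclusions. Optimality is proved in Section \ref{S5}. The standard results that we use are stated in the Appendix.

\section{Wave equation with Kelvin--Voigt inclusions and delayed boundary feedback}\label{S2}

We write $\|\cdot\|_O$ and $\ip\cdot\cdot_O$ for the norm and inner product of $L^2(O)$. The index is omitted when $O$ is the whole domain of the function. We set
\[
q(\varphi,\psi)=\ip{\nabla\varphi}{\nabla\psi}_\Omega-\lambda^2\ip\varphi\psi_\Omega,\qquad P=-\Delta-\lambda^2,\qquad
\|\varphi\|_{\lambda,O}=\|\nabla\varphi\|_O+\lambda\|\varphi\|_O .
\]

\subsection{Well-posedness and strong stability}
Let $\mathcal Y=L^2(V)^d\times L^2(\Gamma)$ and $B\varphi=(\nabla\varphi|_V,\varphi|_\Gamma)$. On $\mathcal Y$ put $G_0=\operatorname{diag}(\delta_1,\delta_3)$ and $G_1=\operatorname{diag}(\delta_2,\delta_4)$. With $\eta(\rho,t)=Bu_t(t-\rho\tau)$, the state $U=(\nabla u,u_t,\eta)$ belongs to
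\[
\mathcal H=\nabla H^1(\Omega)\times L^2(\Omega)\times L^2(0,1;\mathcal Y),\qquad
\|U\|^2=\|U_1\|^2+\|U_2\|^2+\tau\int_0^1\ip{G_0\eta}{\eta}d\rho,
\]
and $E=\frac12\|U\|^2$. The domain $D(\A)$ consists of those $U\in\mathcal H$ with $U_2\in H^1(\Omega)$, $\eta\in H^1(0,1;\mathcal Y)$ and $\eta(0)=BU_2$, for which some $w\in L^2(\Omega)$ satisfies
\[
\ip w\varphi=-\ip{U_1}{\nabla\varphi}-\ip{G_0\eta(0)+G_1\eta(1)}{B\varphi},\qquad\varphi\in H^1(\Omega).
\]
We put $\A U=(\nabla U_2,w,-\tau^{-1}\eta_\rho)$. Then \eqref{sys} reads $U_t=\A U$.

\begin{Proposition}
Under {\rm(H)} and {\rm(G)}, the operator $\A$ generates a strongly stable contraction semigroup, and $i\R\subset\rho(\A)$.
\end{Proposition}
\begin{proof}
By (H) and Young's inequality,
\begin{equation}\label{diss}
\re\ip{\A U}U=-\tfrac12\ip{G_0\eta(0)}{\eta(0)}-\tfrac12\ip{G_0\eta(1)}{\eta(1)}-\re\ip{G_1\eta(1)}{\eta(0)}\le-c\|BU_2\|^2 .
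\end{equation}
Let $\lambda\in\R\setminus\{0\}$ and write $U_2=i\lambda y$. The equation $(i\lambda-\A)U=F$ is equivalent to
\begin{equation}\label{rec}
U_1=\nabla y-\frac i\lambda F_1,\qquad
\eta(\rho)=i\lambda e^{-i\lambda\tau\rho}By+\tau\int_0^\rho e^{i\lambda\tau(s-\rho)}F_3(s)\,ds,
\end{equation}
together with
\begin{equation}\label{main}
q(y,\varphi)=\ip{F_2}\varphi+\frac i\lambda\ip{F_1}{\nabla\varphi}+\ip S{\nabla\varphi}_V+\ip b\varphi_\Gamma,\qquad\varphi\in H^1(\Omega),
\end{equation}
where $(S,b)=-G_0\eta(0)-G_1\eta(1)$. This is a variational problem for $y$ with form
\[
q(y,\varphi)+i\lambda\ip{(G_0+e^{-i\lambda\tau}G_1)By}{B\varphi}.
\]
On the diagonal, its imaginary part controls $\|By\|^2$. After adding the compact form $(\lambda^2+1)\ip y\varphi$, a linear combination of the real and imaginary parts is therefore coercive. Hence the Fredholm alternative applies. A solution with $F=0$ satisfies $By=0$. Its extension by zero is then a compactly supported solution of $Py=0$ in $\R^d$, so it vanishes. Thus $i\lambda\in\rho(\A)$.

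For $\lambda=0$, the equation $\nabla U_2=-F_1$ determines $U_2$ up to a constant, and $\eta(\rho)=BU_2+\tau\int_0^\rho F_3$. The test function $\varphi=1$ fixes the constant because $\delta_3+\delta_4>0$. The Riesz theorem then gives $U_1$. So $0\in\rho(\A)$, and we conclude by the Lumer--Phillips theorem and Theorem \ref{T-A}.
\end{proof}

We measure the decay and the resolvent by
\[
\E(t)=\sup\big\{E(t):\|U(0)\|_{D(\A)}\le1\big\},\qquad M(\lambda)=1+\|(i\lambda-\A)^{-1}\|.
\]

\subsection{Estimates in the frequency domain}
Since $M$ is even, we assume from now on that $\lambda$ is large and positive. The constants in $\lesssim$ and $\asymp$ are independent of $\lambda$ and of the functions involved. Given $F\in\mathcal H$, let $U,y,S,b$ be as in \eqref{rec}--\eqref{main}, and put
\[
\D=\|F\|+\lambda\|\nabla y\|_V+\lambda\|y\|_\Gamma .
\]
From \eqref{diss}, \eqref{rec} and \eqref{main} with $\varphi=y$, we get
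\begin{equation}\label{basic}
\|S\|_V+\|b\|_\Gamma\lesssim\D,\qquad\D^2\lesssim\|F\|^2+\|F\|\|U\|,\qquad\|U\|\lesssim\lambda\|y\|+\D .
\end{equation}
By Young's inequality, for any $\mu=\mu(\lambda)\ge1$,
\begin{equation}\label{crit}
\lambda\|y\|\lesssim\mu\|F\|+\mu^{1/2}\D\ \text{ for all }F\qquad\Longrightarrow\qquad M(\lambda)\lesssim\mu .
\end{equation}

By (G), $V$ is a finite union of Lipschitz domains with disjoint closures, and $\Gamma\cap K\subset\partial V$. We write $[\varphi]^2=\|\varphi\|_V\|\varphi\|_{H^1(V)}$. The first lemma is the analogue of \cite[Lemma 2.1]{BS}.

\begin{lemma}\label{L-visc}
We have $\|y\|_V\lesssim\lambda^{-3/2}\D$, $\|y\|_{H^1(V)}\lesssim\lambda^{-1}\D$ and $[y]\lesssim\lambda^{-5/4}\D$.
\end{lemma}
\begin{proof}
Let $\omega=\mathbf 1_V\min(1,\lambda^{1/2}\dist(\cdot,\partial V))$. Taking $\varphi=\omega y$ in \eqref{main} gives
\[
\lambda^2\int\omega|y|^2\lesssim\D\big(\lambda^{-1}\D+\lambda^{1/2}\|y\|_V\big).
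\]
On the part of $V$ where $\omega<1$ we use \eqref{trace}. Altogether,
\[
\|y\|_V^2\lesssim\lambda^{-3}\D^2+\lambda^{-3/2}\D\|y\|_V+\lambda^{-1/2}\|y\|_V^2 .
\]
This gives the first estimate, and the other two follow from it.
\end{proof}

We shall compare $y$ with functions in $H_K=\{\varphi\in H^1(\Omega):\varphi=0\text{ on }V\}$. Suppose that $v\in H_K$ satisfies
\begin{equation}\label{dir}
q(v,\varphi)=\ip f\varphi+\ip g\varphi_\Gamma,\qquad\varphi\in H_K,
\end{equation}
with $f\in L^2(\Omega)$ and $g\in L^2(\Gamma)$. We then write
\[
\D_v=\|f\|+\|g\|_\Gamma+\lambda\|v\|_\Gamma,\qquad
\NN_v(\varphi)=q(v,\varphi)-\ip f\varphi-\ip g\varphi_\Gamma\quad(\varphi\in H^1(\Omega)).
\]
Taking $\varphi=v$ shows that $\|v\|_\lambda\lesssim\lambda\|v\|+\D_v$.

Call a real Lipschitz vector field $X$ \emph{admissible} if $X\cdot\nu\ge c>0$ a.e.\ on $\Gamma$ and the flow $\Phi_s$ of $-X$ maps $K$ into $K$ for $s>0$. In that case $\Phi_s(\overline\Omega)\subset\Omega$ and $\Phi_s(V)\subset V$. The next inequality needs no regularity of $v$ where $\partial K$ meets $\Gamma$.

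\begin{lemma}\label{L-rel}
If $X$ is admissible and $v\in H_K$ satisfies \eqref{dir}, then
\[
\limsup_{s\downarrow0}\frac{\|\nabla(v-v\circ\Phi_s)\|^2}{2s}+\mathcal R_X(v)\le\re\ip f{X\cdot\nabla v}+C\D_v^2,
\]
where
\[
\mathcal R_X(v)=\int_\Omega\Big(\re(\nabla X\,\nabla v\cdot\nabla\bar v)-\tfrac12\dv X\,\big(|\nabla v|^2-\lambda^2|v|^2\big)\Big)dx .
\]
\end{lemma}
\begin{proof}
Put $v_s=v\circ\Phi_s\in H_K$ and $\Gamma_s=\Omega\setminus\Phi_s(\Omega)$. We take the real part of \eqref{dir} with $\varphi=(v-v_s)/s$, which tends to $X\cdot\nabla v$ in $L^2(\Omega)$. We have
\[
2\re\ip{\nabla v}{\nabla(v-v_s)}=\|\nabla(v-v_s)\|^2+\|\nabla v\|^2-\|\nabla v_s\|^2.
\]
The matrices $(\nabla\Phi_s-I)/s$ are bounded and tend to $-\nabla X$ in measure. A change of variables therefore gives
\[
\|\nabla v\|^2-\|\nabla v_s\|^2=\|\nabla v\|^2_{\Gamma_s}+s\int_\Omega\big(2\re(\nabla X\,\nabla v\cdot\nabla\bar v)-\dv X\,|\nabla v|^2\big)+o(s).
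\]
The term $-\lambda^2\re\ip v\varphi$ tends to $\frac{\lambda^2}2\int_\Omega\dv X\,|v|^2-\frac{\lambda^2}2\int_\Gamma X\cdot\nu\,|v|^2$.

Finally, $(t,x)\mapsto\Phi_t(x)$ maps $(0,s)\times\Gamma$ injectively into $\Gamma_s$, with Jacobian $X\cdot\nu+O(s)$. Integration along the flow gives $\|v-v_s\|_\Gamma^2\lesssim s\|\nabla v\|^2_{\Gamma_s}$. Hence
\[
|\ip g\varphi_\Gamma|\le C\|g\|_\Gamma^2+\frac1{2s}\|\nabla v\|_{\Gamma_s}^2.
\]
The terms on $\Gamma_s$ cancel, and we let $s\to0$.
\end{proof}

\begin{lemma}\label{L-neu}
If $v\in H_K$ satisfies \eqref{dir}, then $|\NN_v(\varphi)|\lesssim(\lambda\|v\|+\D_v)[\varphi]$ for all $\varphi\in H^1(\Omega)$.
\end{lemma}
\begin{proof}
Near each $K_j\subset\Omega$, take a smooth extension of its outer normal. Near each remaining $K_j$, take $x-p_j$ with $p_j\in\Omega\cap\operatorname{int}K_j$. Elsewhere take $x-p_0$ with $p_0\in\Omega$. A partition of unity yields a smooth admissible field pointing strictly out of $K$.

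For some $c>0$ and all small $s$, its flow $\Phi_s$ maps $L_s=\{x\in\Omega:0<\dist(x,K)<cs\}$ into $V$, within distance $O(s)$ of $\partial V$. In particular $v\circ\Phi_s=0$ on $L_s$. Lemma \ref{L-rel}, inequality \eqref{trace} and the bound $\|\varphi-\varphi\circ\Phi_s\|=O(s)$ give
\[
\limsup_{s\downarrow0}s^{-1/2}\|\nabla v\|_{L_s}\lesssim\lambda\|v\|+\D_v,\qquad
\limsup_{s\downarrow0}s^{-1/2}\|\varphi\|_{L_s}\lesssim[\varphi].
\]
Let $\zeta_s=(1-\dist(\cdot,K)/(cs))_+$. By \eqref{dir}, $\NN_v(\varphi)=\NN_v(\zeta_s\varphi)$. Now
\[
|q(v,\zeta_s\varphi)|\lesssim s^{-1}\|\nabla v\|_{L_s}\|\varphi\|_{L_s}+o(1).
\]
The terms containing $f$ and $g$ tend to $\ip f\varphi_V$ and $\ip g\varphi_{\Gamma\cap K}$, which are $O(\D_v[\varphi])$.
\end{proof}

\begin{lemma}\label{L-split}
We can write $y=v+z$, where $v\in H_K$ satisfies \eqref{dir} and
\[
\|f\|\lesssim\|F\|+\lambda^{-1/4}\D,\qquad\D_v+\|z\|_\lambda\lesssim\D .
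\]
\end{lemma}
\begin{proof}
Put $(\varphi,\psi)_*=\ip\varphi\psi+\ip\varphi\psi_\Gamma$ and $q_+=q+i\lambda(\cdot,\cdot)_*$. A complex multiple of $q_+$ is coercive. We may therefore define $v\in H_K$ by
\[
q_+(v,\varphi)=i\lambda(y,\varphi)_*+\ip b\varphi_\Gamma,\qquad\varphi\in H_K.
\]
With $z=y-v$, equation \eqref{dir} holds for $f=i\lambda z$ and $g=b+i\lambda z$. By \eqref{main},
\begin{equation}\label{zeq}
|q_+(z,\varphi)|\lesssim\lambda^{-1}\|F\|\|\varphi\|_\lambda,\qquad\varphi\in H_K.
\end{equation}

Let $\psi\in H_K$ solve $q_+(\varphi,\psi)=\lambda(\varphi,z)_*$ for all $\varphi\in H_K$. The choice $\varphi=\psi$ gives $\|\psi\|_*\le\|z\|_*$. Moreover $\psi$ satisfies \eqref{dir} with both data equal to $\lambda(z+i\psi)$, so $\|\psi\|_\lambda+\D_\psi\lesssim\lambda\|z\|_*$. Since $z=y$ on $V$, \eqref{zeq} and Lemma \ref{L-neu} yield
\[
\lambda\|z\|_*^2=q_+(z,\psi)-\overline{\NN_\psi(z)}\lesssim\big(\|F\|+\lambda[y]\big)\|z\|_* .
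\]
Thus $\lambda\|z\|_*\lesssim\|F\|+\lambda^{-1/4}\D$, which gives the bounds for $f$ and $\D_v$. Finally, extend $y|_V$ to a function $\tilde y$ with $\|\tilde y\|_{H^1(\Omega)}\lesssim\lambda^{-1}\D$. Taking $\varphi=z-\tilde y$ in \eqref{zeq} gives $\|\nabla z\|^2\lesssim\D^2+\D\|\nabla z\|$.
\end{proof}

\section{Wave equation with inclusions of arbitrary shape}\label{S3}

\subsection{Polynomial stability}
\begin{Theorem}\label{T-any}
Under {\rm(H)} and {\rm(G)}, we have $M(\lambda)\lesssim\lambda$. Consequently $\E(t)\lesssim t^{-2}$ for $t\geq1$.
\end{Theorem}

The proof uses a Bernstein inequality whose main term involves only the values of the function on $K$.

\begin{lemma}\label{L-bern}
If $W\in L^2(\R^d)$ has Fourier support in $\{|\xi|\le3\lambda\}$, then
\[
\|\nabla^2W\|_K\lesssim\lambda^2\|W\|_K+\|PW\|_K+\lambda\|W\|.
\]
\end{lemma}
\begin{proof}
Extend the unit normal of $\partial K$ to a smooth compactly supported field $n$ with $|n|\le1$. Let $L$ be a column of $I-n\otimes n$. Then $|L|\le1$, and the flow $\Theta_t$ of $L$ preserves $K$. Choose a Schwartz function $\kappa$ with $\int\kappa(s)e^{is\sigma}ds=i\sigma$ for $|\sigma|\le3$. For $Z=\partial_jW$, Fourier inversion gives
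\[
L(x)\cdot\nabla Z(x)=\lambda\int\kappa(s)\,Z\big(x+sL(x)/\lambda\big)\,ds.
\]
Since $\|Z\|_\infty\lesssim\lambda^{d/2}\|Z\|$, the range $|s|>\lambda^{1/2}$ contributes $O(\|Z\|)$ in $L^2(K)$.

In the remaining range put $t=s/\lambda$. The maps $x+tL(x)$ and $\Theta_t(x)$ differ by $O(t^2)$, and their convex combinations are $C^1$-close to the identity. Hence
\[
\|Z(\cdot+tL)\|_K\le\|Z\circ\Theta_t\|_K+Ct^2\|\nabla Z\|\lesssim\|Z\|_K+s^2\lambda^{-1}\|Z\|.
\]
It follows that $\|\nabla^2W\,(I-n\otimes n)\|_K\lesssim\lambda\|\nabla W\|_K+\lambda\|W\|$.

For symmetric matrices $H$ and $|n|\le1$, we have $|H|\lesssim|H(I-n\otimes n)|+|\operatorname{tr}H|$. This follows by compactness, since the right side vanishes only for $H=0$. Therefore
\[
\|\nabla^2W\|_K\lesssim\lambda\|\nabla W\|_K+\|\Delta W\|_K+\lambda\|W\|.
\]
We finish with the interpolation inequality $\lambda\|\nabla W\|_K\le\varepsilon\|\nabla^2W\|_K+C_\varepsilon\lambda^2\|W\|_K$.
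\end{proof}

\begin{proof}[Proof of Theorem \ref{T-any}]
Let $Y$ be the extension of $y$ by zero to $\R^d$. For $\psi\in H^2(\R^d)$, Green's formula reads $\ip Y{P\psi}=q(y,\psi)-\ip y{\partial_\nu\psi}_\Gamma$. By \eqref{main},
\begin{equation}\label{weak}
|\ip Y{P\psi}|\lesssim\D\big(\lambda^{-1}\|\psi\|_{\lambda,\Omega}+\|\nabla\psi\|_V+\|\psi\|_\Gamma+\lambda^{-1}\|\nabla\psi\|_\Gamma\big).
\end{equation}
The right side is $O(\lambda^{-1}\D\|(\lambda^2-\Delta)\psi\|)$, so $\|(\lambda^2-\Delta)^{-1}PY\|\lesssim\lambda^{-1}\D$.

Let $\Pi$ be the Fourier multiplier with symbol $\chi(\xi/\lambda)$, where $\chi$ is real and smooth, equals $1$ on $|\xi|\le2$, and is supported in $|\xi|\le3$. The Schwartz functions $Y_j=\Pi^jY$, $j=1,2$, satisfy
\begin{equation}\label{Yj}
\|Y-Y_j\|\lesssim\lambda^{-1}\D,\qquad\|PY_j\|\lesssim\lambda\D .
\end{equation}
By Lemma \ref{L-visc}, $\|Y_2\|_K\lesssim\lambda^{-1}\D$. Lemma \ref{L-bern} then gives $\|\nabla^2Y_2\|_K\lesssim\lambda\D+\lambda\|y\|$.

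Put $A=x\cdot\nabla+d/2$ and $\psi=\Pi AY_1$. Integration by parts gives
\[
\re\ip Y{P\psi}=\re\ip{PY_1}{AY_1}=\|\nabla Y_1\|^2 .
\]
Also $\psi=AY_2+(\Pi A-A\Pi)Y_1$, and the commutator is a uniformly bounded multiplier supported in $|\xi|\le3\lambda$. Hence $\|\psi\|_{H^k(\Omega)}\lesssim\lambda^{k+1}\|y\|$ for $k\le2$, and $\|\nabla\psi\|_V\lesssim\lambda\D+\lambda\|y\|$. From \eqref{weak} and \eqref{trace} we obtain
\[
\|\nabla Y_1\|^2\lesssim\lambda\D^2+\lambda^{3/2}\D\|y\|.
\]
Since $\lambda^2\|Y_1\|^2=\|\nabla Y_1\|^2-\ip{PY_1}{Y_1}$, \eqref{Yj} shows that $\lambda^2\|y\|^2$ obeys the same bound. Thus $\lambda\|y\|\lesssim\lambda^{1/2}\D$, and we apply \eqref{crit} and Theorem \ref{T-A}.
\end{proof}

\subsection{Comparison with rigid obstacles and exponential stability}
Let $\A_0$ be the generator, on $H_K\times L^2(\Omega\setminus K)$ with the energy norm, of the undelayed elastic system
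\begin{equation}\label{rigid}
u_{tt}=\Delta u\ \text{ in }\Omega\setminus K,\qquad u=0\ \text{ on }\Omega\cap\partial K,\qquad\partial_\nu u=-u_t\ \text{ on }\Gamma\setminus K.
\end{equation}
Put $M_0(\lambda)=1+\|(i\lambda-\A_0)^{-1}\|$, with the value $\infty$ if $i\lambda$ is in the spectrum.

\begin{Theorem}\label{T-comp}
Under {\rm(H)} and {\rm(G)}, for large $\lambda$,
\[
\min\big(M(\lambda),\lambda^{1/2}\big)\asymp\min\big(M_0(\lambda),\lambda^{1/2}\big).
\]
\end{Theorem}

The following lemma will also give all the lower bounds of Section \ref{S5}.

\begin{lemma}\label{L-test}
Let $v\in H_K$ satisfy \eqref{dir}. Let $\gamma$ be either $\lambda^{-1/4}(\lambda\|v\|+\D_v)$, or any number such that $|\NN_v(\varphi)|\le\gamma\|\varphi\|_{H^1(V)}$ for all $\varphi\in H^1(\Omega)$. Then
\[
\lambda\|v\|\lesssim M\|f\|+M^{1/2}\big(\|g\|_\Gamma+\lambda\|v\|_\Gamma+\gamma\big).
\]
\end{lemma}
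\begin{proof}
Let $Q=\lambda\|v\|$, and let $y$ correspond to $F=(0,\lambda v,0)$. Then $\lambda\|y\|\le MQ$, and $\D\lesssim M^{1/2}Q$ by \eqref{basic}. Taking $\varphi=v$ in \eqref{main} and conjugating, we find
\[
\lambda\|v\|^2+\ip vb_\Gamma=\ip fy+\ip gy_\Gamma+\NN_v(y).
\]
For either choice of $\gamma$, Lemmas \ref{L-visc} and \ref{L-neu} give $\lambda|\NN_v(y)|\lesssim\gamma\D$. It remains to multiply the identity by $\lambda/Q$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T-comp}]
\textbf{Step 1.} Let $\mu\leq\infty$ be the best constant in $\lambda\|v\|\le\mu\|f\|$ for solutions of \eqref{dir} with $g=-i\lambda v$. By conjugation, it is also the best constant for $g=i\lambda v$. If $\mu<\infty$, both problems are uniquely solvable, by the Fredholm alternative. Given $y\in L^2(\Omega)$, let $\psi$ be the solution with $f=\lambda y$ and $g=i\lambda\psi$. Testing with $\psi$ gives
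\begin{equation}\label{psi}
\|\psi\|_\lambda\lesssim(1+\mu)\lambda\|y\|,\qquad\lambda\|\psi\|_\Gamma\le\mu^{1/2}\lambda\|y\|.
\end{equation}
Write the second component of $(i\lambda-\A_0)^{-1}(F_1,F_2)$ as $i\lambda y$. It is characterized by $y\in H_K$ and
\[
q(y,\varphi)+i\lambda\ip y\varphi_\Gamma=\ip{F_2}\varphi+i\lambda^{-1}\ip{\nabla F_1}{\nabla\varphi},\qquad\varphi\in H_K.
\]
The case $F_1=0$ gives $\mu\le M_0$. The choices $\varphi=\psi$ and $\varphi=y$ give $M_0\lesssim1+\mu$. So $M_0\asymp1+\mu$.

\textbf{Step 2.} Suppose that $M_0\le\lambda^{1/2}$. Let $y$ solve \eqref{main}, and let $\psi$ be as in Step 1. Then
\[
\lambda\|y\|^2=q(\psi,y)-i\lambda\ip\psi y_\Gamma-\NN_\psi(y).
\]
Using \eqref{main}, \eqref{psi} and Lemmas \ref{L-visc} and \ref{L-neu}, we get
\[
\lambda\|y\|\lesssim M_0\|F\|+\big(M_0^{1/2}+\lambda^{-1/4}M_0\big)\D\lesssim M_0\|F\|+M_0^{1/2}\D.
\]
Hence $M\lesssim M_0$ by \eqref{crit}.

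\textbf{Step 3.} Let $v$ solve \eqref{dir} with $g=-i\lambda v$, and put $Q=\lambda\|v\|$. Then $\lambda^2\|v\|_\Gamma^2\le\|f\|Q$, and Lemma \ref{L-test} gives
\[
Q\lesssim M\|f\|+(M\|f\|Q)^{1/2}+\lambda^{-1/4}M^{1/2}(Q+\|f\|).
\]
If $M\le c\lambda^{1/2}$ with $c$ small, it follows that $M_0\lesssim M$. Steps 2 and 3 prove the theorem.
\end{proof}

\begin{Corollary}\label{C-exp}
Assume {\rm(H)}, {\rm(G)}, and that $\R^d\setminus K$ is connected. Then \eqref{sys} is exponentially stable if and only if \eqref{rigid} is. In particular, it is not exponentially stable if $K\subset\Omega$ and $N\ge2$.
\end{Corollary}
\begin{proof}
An eigenfunction of $\A_0$ with eigenvalue $i\lambda\ne0$, $\lambda\in\R$, vanishes on $\Gamma$. Its extension by zero solves $Pv=0$ in $\R^d\setminus K$, so it vanishes by analyticity. Also $0\in\rho(\A_0)$ by the Lax--Milgram lemma. Thus $i\R\subset\rho(\A_0)$, and the equivalence follows from Theorems \ref{T-comp} and \ref{T-A}.

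If $K\subset\Omega$ and $N\geq2$, a shortest segment between distinct components of $K$ is a periodic ray. It is reflected normally and never meets $\Gamma$. Ralston's solutions localized near a transversally reflected ray \cite{R} then show that $\|e^{t\A_0}\|=1$ for all $t$.
\end{proof}

For smooth $\Gamma$ and $K\subset\Omega$, System \eqref{rigid} falls within the geometric control theory of \cite{BLR}. The relevant rays are therefore those \emph{reflected} by the inclusions.

\section{Wave equation with one or two convex inclusions}\label{S4}

\begin{Theorem}\label{T-convex}
Assume {\rm(H)} and {\rm(G)}, and that the bodies $K_j$ are convex.
\begin{enumerate}
\item[(i)] If $N=1$, then \eqref{sys} is exponentially stable.
\item[(ii)] If $N=2$ and some shortest segment joining $K_1$ to $K_2$ lies in $\Omega$, then $M(\lambda)\lesssim\lambda^{2/3}$ and $\E(t)\lesssim t^{-3}$ for $t\ge1$.
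\item[(iii)] If $N=2$ and $K\subset\Omega$, then $M(\lambda)\lesssim\lambda^{1/2}$ and $\E(t)\lesssim t^{-4}$ for $t\geq1$.
\end{enumerate}
\end{Theorem}

Segments are closed, and the hypothesis of (iii) implies that of (ii). Write $x=(x',x_d)$, and let $\nabla'$ be the gradient in $x'$. For $N=2$, choose coordinates in which the segment is $\{0\}\times[-a,a]$, with
\[
K_1\subset\{x_d\le-a\},\qquad K_2\subset\{x_d\ge a\}.
\]
For $N=1$, put the origin in $V$ and set $a=0$. Let $\Omega_0=\Omega\cap\{|x_d|<a\}$ and $\Omega_1=\Omega\setminus\Omega_0$.

For $N=2$ we introduce the convex functions
\[
h_j(x')=\inf\{t\ge0:(x',(-1)^j(a+t))\in K_j\}\in[0,\infty],\qquad h=h_1+h_2.
\]
They vanish at $0$. Each point of $\partial K_2$ is touched from inside by a ball of fixed radius $r_0$, and this ball lies in $\{x_d\ge a\}$. So the outer normal $n$ at a point with $x_d=a+t$ satisfies $1+n_d\le t/r_0$, whence $|n'|^2\le2t/r_0$. The same argument applies to $K_1$. Hence there is $\delta_0>0$ such that $h_j$ is smooth on the open set $\{h_j<2\delta_0\}$, where
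\begin{equation}\label{slope}
|\nabla h_j|^2\lesssim h_j .
\end{equation}
Moreover, for $0\le t\le\delta_0$, the point $(x',(-1)^j(a+t))$ lies in $K_j$ exactly when $t\ge h_j(x')$. By \eqref{slope}, the function $\varrho=\min(h_2,\delta_0)^{1/2}$ is Lipschitz on $\R^{d-1}$.

\subsection{Exponential stability for one inclusion}

\begin{lemma}\label{L-mor}
In each case of Theorem \ref{T-convex}, a solution $v\in H_K$ of \eqref{dir} satisfies
\begin{equation}\label{mor}
\|v\|+\|\nabla'v\|+\|v\|_{\lambda,\Omega_1}\lesssim\D_v .
\end{equation}
If $N=2$ and $0<\delta<\delta_0$, then also
\begin{equation}\label{far}
\lambda\|v\|_{\Omega_0\cap\{h\ge\delta\}}\le C_\delta\D_v .
\end{equation}
\end{lemma}
\begin{proof}
Let $p(x)$ be the point of $\{0\}\times[-a,a]$ nearest to $x$, and put $Z=x-p(x)$. On each $K_j$, the map $p$ is constant with value in $K_j$. So $Z$ is admissible, by convexity. We have $\nabla Z=\operatorname{diag}(1,\dots,1,0)$ in $\Omega_0$ and $\nabla Z=I$ in $\Omega_1$. Therefore
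\begin{equation}\label{RZ}
\mathcal R_Z(v)+\frac{d-1}2q(v,v)=\|\nabla'v\|_{\Omega_0}^2+\frac12\big(\|\nabla v\|^2_{\Omega_1}+\lambda^2\|v\|^2_{\Omega_1}\big).
\end{equation}
By Lemma \ref{L-rel} and \eqref{dir}, the left side is at most $C\D_v(\|Z\cdot\nabla v\|+\|v\|+\D_v)$. Here $\|Z\cdot\nabla v\|\lesssim\|\nabla'v\|_{\Omega_0}+\|\nabla v\|_{\Omega_1}$. Integrating $\partial_1(x_1|v|^2)$ gives $\|v\|\lesssim\|\nabla'v\|+\|v\|_\Gamma$. This proves \eqref{mor}.

Now take a Lipschitz function $\zeta(x')\in[0,1]$, equal to $0$ on $\{h_2\le\delta/4\}$ and to $1$ on $\{h_2\ge\delta/2\}$. Take a Lipschitz function $\omega(x_d)$, equal to $x_d+a$ on $[-a,a]$ and zero outside $(-a,a+\delta/4)$. The field $X=\zeta^2\omega e_d$ vanishes on $K$, so $Z+\varepsilon X$ is admissible for small fixed $\varepsilon$. We have
\[
\mathcal R_X(v)=\frac12\int_\Omega\zeta^2\omega'\big(|\partial_dv|^2+\lambda^2|v|^2-|\nabla'v|^2\big)+2\re\int_\Omega\omega\zeta\,(\nabla\zeta\cdot\nabla'v)\,\partial_d\bar v .
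\]
By \eqref{mor} and \eqref{RZ}, $\mathcal R_Z(v)\ge-C\D_v^2$. Lemma \ref{L-rel} and \eqref{mor} thus give
\[
\|\zeta\partial_dv\|_{\Omega_0}^2+\lambda^2\|\zeta v\|_{\Omega_0}^2\le C_\delta\D_v\big(\D_v+\|\zeta\partial_dv\|_{\Omega_0}\big).
\]
This controls the region $\{h_2\ge\delta/2\}$. The region $\{h_1\ge\delta/2\}$ is symmetric.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T-convex}\,{\rm(i)}]
Lemmas \ref{L-split} and \ref{L-mor} give, in all three cases,
\begin{equation}\label{ymor}
\|\nabla'y\|+\|y\|_{\lambda,\Omega_1}\lesssim\D .
\end{equation}
If $N=1$, then $\Omega_1=\Omega$. We conclude by \eqref{crit} and Theorem \ref{T-A}.
\end{proof}

\subsection{Polynomial stability for two inclusions which may meet the boundary}
It remains to estimate $y$ in $\Omega_0$. The next lemma measures how well $K_2$ absorbs the part of $y$ that varies slowly in $x'$. Let $\Sigma=\R^{d-1}\times(-a,a)$.

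\begin{lemma}\label{L-obs}
Let $\lambda^{-2/3}\le r\le\lambda^{-1/2}$. Let $W\in L^2(\Sigma)$ have Fourier transform in $x'$ supported in $\{|\xi'|\le2/r\}$. Let $\psi$ solve $P\psi=\lambda W$ in $\Sigma$ with zero Cauchy data on $x_d=-a$, and put $\beta=(\beta_0,\beta_1)=(\psi,\lambda^{-1}\partial_d\psi)|_{x_d=a}$. Then $\|\beta\|\lesssim\|W\|$ and
\[
\lambda|\ip yW_{\Omega_0}|\lesssim\D\Big(r^{-1/2}\|W\|+\lambda r^{1/2}\big\|\min(\varrho,r^{1/2})\beta\big\|\Big).
\]
\end{lemma}
\begin{proof}
With $\mu=(\lambda^2-|\xi'|^2)^{1/2}\asymp\lambda$, we have
\begin{equation}\label{duh}
\hat\psi(\xi',x_d)=-\frac\lambda\mu\int_{-a}^{x_d}\sin\big(\mu(x_d-s)\big)\hat W(\xi',s)\,ds .
\end{equation}
Thus $\psi$ and $\lambda^{-1}\partial_d\psi$ are $O(\|W\|)$ in $L^2(\R^{d-1})$, uniformly in $x_d$. Each derivative in $x'$ costs a factor $O(r^{-1})$.

Put $t=x_d-a$ and $\Xi(x',t)=\beta_0(x')\cos\lambda t+\beta_1(x')\sin\lambda t$. Take $\chi\in C_c^\infty(-1,1)$ equal to $1$ near $0$. Let $\varphi_0$ and $\varphi$ both equal $0$ for $x_d\le-a$ and $\psi$ in $\Sigma$. For $t\ge0$ let
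\[
\varphi_0=\chi(t/r)\,\Xi(x',t),\qquad\varphi=\chi(t/r)\,\Xi\big(x',\min(t,h_2(x'))\big).
\]
So the oscillation of $\varphi$ is stopped at the interface. We have $\varphi_0\in H^2(\R^d)$ and $\varphi\in H^1(\R^d)$, and $\varphi-\varphi_0$ is supported in $K_2\cap\{t\le r\}$. On that set $|\nabla h_2|\lesssim\min(\varrho,r^{1/2})$, by \eqref{slope}. Direct differentiation gives
\begin{gather}
\|\nabla\varphi\|_V\lesssim r^{-1/2}\|W\|+\lambda r^{1/2}\|\min(\varrho,r^{1/2})\beta\|,\qquad\|\varphi\|_\lambda\lesssim\lambda\|W\|,\label{o1}\\
\|\varphi-\varphi_0\|_\lambda\lesssim\lambda r^{1/2}\|W\|,\qquad\|P\varphi_0\|_{\{t>0\}}\lesssim\lambda r^{-1/2}\|W\|.\label{o2}
\end{gather}

On $\Gamma\cap\{-a\le x_d\le a+r\}$ we have $x'\cdot\nu'\ge\dist((0,x_d),\Gamma)\ge c$. For $\phi$ supported in this range of $x_d$, integration of $\dv'(x'|\phi|^2)$ gives
\begin{equation}\label{lat}
\|\phi\|_\Gamma^2\lesssim\|\phi\|^2+\|\phi\|\|\nabla'\phi\|.
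\end{equation}
Since $\lambda r^2\le1$, both $\phi=\varphi$ and $\phi=\lambda^{-1}\nabla\varphi_0$ satisfy $\|\phi\|+r\|\nabla'\phi\|\lesssim\|W\|$. Hence
\begin{equation}\label{o3}
\|\varphi\|_\Gamma+\lambda^{-1}\|\nabla\varphi_0\|_\Gamma\lesssim r^{-1/2}\|W\|.
\end{equation}

Green's formula yields
\[
\lambda\ip yW_{\Omega_0}=q(y,\varphi)-q(y,\varphi-\varphi_0)-\ip y{P\varphi_0}_{\Omega_1}-\ip y{\partial_\nu\varphi_0}_\Gamma .
\]
The first term has the required bound by \eqref{main}, \eqref{o1} and \eqref{o3}. By Lemma \ref{L-visc} and \eqref{o2}, the second is $O(\lambda^{1/2}r^{1/2}\D\|W\|)$, and $\lambda^{1/2}r^{1/2}\le r^{-1/2}$. The last two are $O(r^{-1/2}\D\|W\|)$ by \eqref{ymor}, \eqref{o2} and \eqref{o3}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T-convex}\,{\rm(ii)}]
Let $r=\lambda^{-2/3}$. Let $Y\in L^2(\Sigma)$ be the extension of $y|_{\Omega_0}$ by zero, and let $W$ be its orthogonal projection on the frequencies $|\xi'|\le1/r$. Lemma \ref{L-obs} gives
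\[
\lambda\|W\|\lesssim(r^{-1/2}+\lambda r)\D=2\lambda^{1/3}\D .
\]
Using the Fourier transform, write $Y-W=\dv'H$ with $\|H\|\le r\|Y-W\|$ and $\|\nabla'H\|\le\|Y-W\|$. Integration by parts in $x'$ and \eqref{lat} give
\[
\|Y-W\|^2=\ip y{\dv'H}_{\Omega_0}\lesssim\big(r\|\nabla'y\|+r^{1/2}\|y\|_\Gamma\big)\|Y-W\|.
\]
With \eqref{ymor}, these estimates show that $\lambda\|y\|\lesssim\lambda^{1/3}\D$. We conclude by \eqref{crit} and Theorem \ref{T-A}.
\end{proof}

\subsection{Polynomial stability for two interior inclusions}
Assume now that $K\subset\Omega$. For $\delta<\delta_0$, the gap
\[
O_\delta=\{x:h(x')<\delta,\ -a-h_1(x')<x_d<a+h_2(x')\}
\]
has its closure in the convex hull of $K$, hence in $\Omega$. Put $k_j=x'\cdot\nabla h_j$ and $k=k_1+k_2$. On $\{h\le\delta_0\}$ we have
\begin{equation}\label{kj}
0\le h_j\le k_j\lesssim h_j^{1/2},\qquad|\nabla h_j|^2+|\nabla k_j|^2\lesssim k_j .
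\end{equation}
Indeed, $h_j\le k_j$ by convexity, and the bound for $\nabla k_j$ is Taylor's inequality for a nonnegative smooth function. The other bounds follow from \eqref{slope}.

\begin{lemma}\label{L-field}
There are $\delta\in(0,\delta_0)$ and $X=(X',X_d)\in C_c^\infty(\Omega;\R^d)$, tangent to $\partial K$, such that on $O_\delta$
\[
|X_d|\lesssim k,\qquad\re(\nabla X\,\xi\cdot\bar\xi)\gtrsim|\xi'|^2+k|\xi_d|^2\quad(\xi\in\mathbb C^d).
\]
\end{lemma}
\begin{proof}
Let $\ell=2a+h$, $\theta_2=(x_d+a+h_1)/\ell$ and $\theta_1=1-\theta_2$. In the gap, $0\le\theta_j\le1$ and $\nabla'\theta_j=O(k^{1/2})$. For $0<\varepsilon\le\frac12$ and an integer $m\ge2$, put $\alpha(s)=\varepsilon s+(1-\varepsilon)s^m$ and
\[
X'=x'-\frac{2a(1-\varepsilon)}{m+1}\sum_{j=1}^2\theta_j^{m+1}\nabla k_j,\qquad
X_d=\alpha(\theta_2)\,X'\cdot\nabla h_2-\alpha(\theta_1)\,X'\cdot\nabla h_1 .
\]
Since $\alpha(0)=0$ and $\alpha(1)=1$, this field is tangent to both graphs. By \eqref{kj}, $|X_d|\lesssim k$. With constants independent of $\varepsilon$ and $m$, we also get
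\begin{align*}
\nabla'X'&=I+O(m^{-1}+k),\\
\partial_dX'&=-\frac{2a}\ell(1-\varepsilon)\big(\theta_2^m\nabla k_2-\theta_1^m\nabla k_1\big),\\
\nabla'X_d&=\alpha(\theta_2)\nabla k_2-\alpha(\theta_1)\nabla k_1+O\big((m^{-1}+mk)k^{1/2}\big).
\end{align*}
Since $2a/\ell=1+O(k)$, the terms containing $\theta_j^m$ cancel to leading order, and
\[
|\partial_dX'+\nabla'X_d|\lesssim(\varepsilon+m^{-1}+mk)k^{1/2}.
\]

To estimate $\partial_dX_d$, note that
\[
|X'\cdot\nabla h_j-k_j|\lesssim m^{-1}\big(k_j+(1-\theta_j)^mk\big),\qquad
|\partial_dX'\cdot\nabla h_j|\lesssim\theta_j^mk_j+(1-\theta_j)^mk.
\]
On $[0,1]$ we have
\[
\alpha(s)s^m\le\frac{2\alpha'(s)}m,\qquad\alpha(s)(1-s)^m\le\frac1m,\qquad\alpha'(s)(1-s)^m\le2 .
\]
Since $\alpha'\ge\varepsilon$, it follows for large $m$ that
\[
\partial_dX_d=\sum_j\alpha'(\theta_j)k_j\big(\ell^{-1}+O(m^{-1})\big)+O(k/m)\ge(c\varepsilon-C/m)k .
\]

Given $\varepsilon$, choose $m$ large, and then $\delta$ so small that $mk\le\varepsilon$ on $O_\delta$. We obtain
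\[
\re(\nabla X\,\xi\cdot\bar\xi)\ge\tfrac12|\xi'|^2+\tfrac c2\varepsilon k|\xi_d|^2-C\varepsilon k^{1/2}|\xi'||\xi_d|.
\]
For small $\varepsilon$ this gives the claim. Finally, multiply $X$ by a cutoff equal to $1$ near $\overline{O_\delta}$ and supported in a small neighbourhood of that set.
\end{proof}

Let $v$ and $f$ be given by Lemma \ref{L-split}, and put
\[
Q=\lambda\|v\|,\qquad\D_*=\lambda^{1/2}\|F\|+\lambda^{1/4}\D .
\]
Then $\lambda^{1/2}\|f\|\lesssim\D_*$. The next lemma shows that, up to errors controlled by $\D_*$, the function $v$ is concentrated where $|\xi'|\lesssim\lambda^{1/2}$ and $k\lesssim\lambda^{-1}$.

\begin{lemma}\label{L-comm}
For every $\varepsilon>0$ and all sufficiently large $\lambda$, there is $w\in H^1(\R^d)$, vanishing outside $O_\delta$, such that $\|w\|\le\|v\|$ and
\[
\lambda\|v-w\|_{\Omega_0}+\lambda^{1/2}\|\nabla'w\|+\lambda^{3/2}\|k^{1/2}w\|\le\varepsilon Q+C_\varepsilon\D_* .
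\]
\end{lemma}
\begin{proof}
\textbf{Step 1. Construction of $w$.} Let $\chi(x')\in[0,1]$ be smooth, equal to $1$ for $h\le\delta/2$ and to $0$ for $h\ge3\delta/4$. Then $v_1=\mathbf 1_{O_\delta}\chi v$ belongs to $H_K$, and
\begin{equation}\label{v1}
q(v_1,\varphi)=\ip{f_1+f_2}\varphi,\qquad\varphi\in H_K,
\end{equation}
where $f_1=\mathbf 1_{O_\delta}\chi f$ and $f_2=-\mathbf 1_{O_\delta}(2\nabla\chi\cdot\nabla'v+v\Delta\chi)$. By \eqref{mor}, $\|f_2\|\lesssim\D$. Also $\|v_1\|_{H^1}\lesssim Q+\D$.

Let $\Theta_s$ be the flow of the field $X$ of Lemma \ref{L-field}. The formula $T_s\varphi=(\det\nabla\Theta_s)^{1/2}\varphi\circ\Theta_s$ defines a unitary group on $L^2(\Omega)$. It preserves $H_K$, and its generator is $A=X\cdot\nabla+\frac12\dv X$. Let
\[
\kappa(s)=\tfrac12\mathbf 1_{\{|s|<1\}}\log\frac1{|s|},\qquad\text{so that}\qquad
\hat\kappa(\sigma)=\frac1\sigma\int_0^\sigma\frac{\sin s}s\,ds .
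\]
Thus $\kappa$ is an even probability density, $\hat\kappa^2$ is integrable, and $|1-\hat\kappa(\sigma)|\lesssim|\sigma\hat\kappa(\sigma)|$. Let $R=\Lambda\lambda^{1/2}$, where the constant $\Lambda\ge1$ will be chosen at the end. Put $\kappa_R(s)=R\kappa(Rs)$ and
\[
w=\int\kappa_R(s)T_sv_1\,ds .
\]
Then $w\in H_K$ and $\|w\|\le\|v\|$. For large $\lambda$, $w$ vanishes outside $O_{7\delta/8}$. Set
\[
I=\|\nabla'w\|^2+\|k^{1/2}\partial_dw\|^2+\|v\|^2.
\]
The spectral theorem and the bound $|X_d|\lesssim k$ give
\begin{equation}\label{close}
\|v_1-w\|\lesssim R^{-1}\|Aw\|\lesssim R^{-1}I^{1/2}.
\end{equation}

\textbf{Step 2. The commutator.} Let $q_t(\varphi,\psi)=q(T_t\varphi,T_t\psi)$. By unitarity, the term containing $\lambda^2$ does not depend on $t$. A change of variables then shows that $q_t$ is smooth in $t$. Its derivatives of positive order are bounded forms on $H^1(\Omega)$, uniformly in $\lambda$ and $|t|\le1$. The derivative at $t=0$ is
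\[
\dot q(w,w)=2\re\int\nabla X\,\nabla w\cdot\nabla\bar w-\frac12\int(\Delta\dv X)|w|^2 .
\]
By Lemma \ref{L-field}, $I\lesssim\dot q(w,w)+C\|v\|^2$.

Put $J(t,s)=\re q_t(T_{-s/2}v_1,T_{s/2}v_1)$. Then $|\partial_t^3J|\lesssim(Q+\D)^2$ for $|t|,|s|\le1$, and
\[
\dot q(w,w)=\iint\kappa_R(s_1)\kappa_R(s_2)\,\partial_tJ\Big(\frac{s_1+s_2}2,s_2-s_1\Big)ds_1ds_2 .
\]
Expand $\partial_tJ$ in its first variable. The linear term has integral zero, by the symmetry $(s_1,s_2)\mapsto(-s_2,-s_1)$. Hence
\[
\dot q(w,w)=\int(\kappa_R*\kappa_R)(s)\,\partial_tJ(0,s)\,ds+O\big(R^{-2}(Q+\D)^2\big).
\]
On the other hand, Taylor's formula and \eqref{v1} give
\[
s\,\partial_tJ(0,s)+O\big(|s|^3(Q+\D)^2\big)=J(\tfrac s2,s)-J(-\tfrac s2,s)=\re\ip{f_1+f_2}{(T_s-T_{-s})v_1}.
\]
Therefore
\[
\dot q(w,w)=R\re\ip{f_1+f_2}{\Psi v_1}+O\big(R^{-2}(Q+\D)^2\big),\qquad
\Psi=\int(\kappa*\kappa)(Rs)\,(T_s-T_{-s})\frac{ds}s .
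\]

The last integral converges absolutely on $H^1(\Omega)$. At the spectral value $i\sigma$ of $A$, its symbol is $2i\int_0^{\sigma/R}\hat\kappa^2$. So $\Psi$ is bounded on $L^2(\Omega)$, uniformly in $R$. Moreover, $\Psi$ enlarges supports by $O(R^{-1})$ only, while $f_2$ is supported in $\{h\ge\delta/2\}$. By \eqref{mor} and \eqref{far},
\[
|\ip{f_2}{\Psi v_1}|\lesssim\|f_2\|\,\|v_1\|_{\{h\ge\delta/4\}}\lesssim\lambda^{-1}\D^2 .
\]
We conclude that
\begin{equation}\label{I}
I\lesssim R\|f\|\|v\|+R\lambda^{-1}\D^2+R^{-2}(Q+\D)^2+\|v\|^2 .
\end{equation}

\textbf{Step 3. The weighted norm.} For $\varphi\in H_K$ we have $q(w,\varphi)=\int\kappa_R(s)\,q_s(v_1,T_{-s}\varphi)\,ds$. So \eqref{v1} gives
\[
|q(w,\varphi)|\lesssim\D\|\varphi\|+R^{-1}(Q+\D)\|\varphi\|_{H^1}.
\]
Take $\varphi=kw$. Since $k$ depends only on $x'$, both $\|kw\|_{H^1}^2$ and $\ip{\nabla w}{\nabla(kw)}$ are $O(I)$. Hence
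\[
\lambda^2\|k^{1/2}w\|^2\lesssim I+\D\|v\|+R^{-2}(Q+\D)^2 .
\]
Combining this with \eqref{I} and $R=\Lambda\lambda^{1/2}$, we get
\[
\lambda I+\lambda^3\|k^{1/2}w\|^2\lesssim\Lambda\D_*(Q+\D_*)+(\Lambda^{-2}+\lambda^{-1})Q^2,
\]
with a constant independent of $\Lambda$. Finally, \eqref{far} and \eqref{close} give $\lambda\|v-w\|_{\Omega_0}\lesssim\D+(\lambda I)^{1/2}$. It remains to choose $\Lambda$ large and use Young's inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T-convex}\,{\rm(iii)}]
Let $r=\lambda^{-1/2}$, and let $w$ be given by Lemma \ref{L-comm} with $\varepsilon\le1$. Define $W$ on $\Sigma$ by $\hat W=\chi(r\xi')\hat w$. Here $\chi$ is smooth, equals $1$ on the unit ball, and is supported in the ball of radius $2$. Since $\|w-W\|_\Sigma\lesssim r\|\nabla'w\|$, we have
\begin{equation}\label{yW}
\lambda\|y-W\|_{\Omega_0}\lesssim\varepsilon Q+C_\varepsilon\D_* .
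\end{equation}

In \eqref{duh}, the functions $\mu-\lambda$ and $\lambda/\mu$ are bounded, with all their derivatives in the variable $r\xi'$, on $|r\xi'|\le2$. Thus $\beta$ is an integral over $s\in(-a,a)$ of convolutions of $w(\cdot,s)$ with kernels bounded by $Cr^{1-d}(1+|x'|/r)^{-d-1}$. The weight $\varrho$ is Lipschitz, and $\varrho\le k^{1/2}$ on $O_\delta$. Hence
\[
\|\varrho\beta\|\lesssim\|k^{1/2}w\|+r\|w\|.
\]
Lemmas \ref{L-obs} and \ref{L-comm} now give
\[
\lambda^2|\ip yW_{\Omega_0}|\lesssim\lambda^{1/4}\D\big(Q+\lambda^{3/2}\|k^{1/2}w\|\big)\lesssim\D_*(Q+C_\varepsilon\D_*).
\]
Together with \eqref{yW} and \eqref{ymor}, this yields
\[
\lambda^2\|y\|^2\lesssim\D_*(Q+C_\varepsilon\D_*)+\lambda\|y\|\,(\varepsilon Q+C_\varepsilon\D_*).
\]
Since $Q\le\lambda\|y\|+C\D$, a small fixed $\varepsilon$ gives $\lambda\|y\|\lesssim\D_*$. This is the hypothesis of \eqref{crit} with $\mu=\lambda^{1/2}$, and Theorem \ref{T-A} gives the decay rate.
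\end{proof}

\section{Optimality of the decay rates}\label{S5}

\begin{Theorem}\label{T-opt}
Let $d\ge2$, $\tau>0$, and assume {\rm(H)}. The following hold as $t\to\infty$.
\begin{enumerate}
\item[(i)] Let $K_1,K_2\subset\Omega$ be convex, with parallel flat faces opposite each other, that is, $h=0$ on a nonempty open set. Then $\E(t)\asymp t^{-4}$.
\item[(ii)] Let $\Omega=\omega\times(-L,L)$, with $\omega\subset\R^{d-1}$ bounded, open and convex. Let $V=\omega\times\{a<|x_d|<a'\}$, where $0<a<a'<L$. Then $\E(t)\asymp t^{-3}$.
\item[(iii)] For every bounded open convex $\Omega$ and every $N\ge3$, there are disjoint convex bodies $K_1,\dots,K_N\subset\Omega$ for which $\E(t)\asymp t^{-2}$.
\end{enumerate}
\end{Theorem}

\begin{proof}
The two layers in (ii) are the intersections of $\Omega$ with two smooth convex bodies having large flat faces. So all the upper bounds follow from Theorems \ref{T-any} and \ref{T-convex}. By Lemma \ref{L-low}, it suffices to bound $M$ from below along a sequence $\lambda_n\asymp n$. In each case we apply Lemma \ref{L-test} to a function $v\in H_K$ with $\|v\|\asymp1$ and $v|_\Gamma=0$.

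\textbf{Case (i).} Take $\lambda=n\pi/(2a)$ and a nonzero smooth $\chi(x')$ supported in the interior of $\{h=0\}$. Let
\[
v=\mathbf 1_\Sigma\,\chi(x')\sin\big(\lambda(x_d+a)\big).
\]
Then $\|f\|\lesssim1$ and $g=0$. The first choice of $\gamma$ gives $\lambda\lesssim M+M^{1/2}\lambda^{3/4}$. Hence $M\gtrsim\lambda^{1/2}$.

\textbf{Case (ii).} By Weyl's law, $\omega$ has a normalized Dirichlet eigenfunction $e$ with eigenvalue $\mu^2$, where $\mu\asymp n^{2/3}$. Put
\[
\lambda'=\frac{n\pi}{2a},\qquad\lambda^2=\lambda'^2+\mu^2,\qquad v=\mathbf 1_\Sigma\,e(x')\sin\big(\lambda'(x_d+a)\big).
\]
Then $f=0$. Since $\omega$ is convex, $e\in H^2(\omega)$, and Rellich's identity gives $\|\partial_\nu e\|_{\partial\omega}\lesssim\mu$. Thus $\|g\|_\Gamma\lesssim\mu$.

Green's formula gives $|\ip e\phi_\omega|\lesssim\mu^{-1}\|\phi\|_{H^1(\omega)}$. By interpolation, $|\ip e\phi_\omega|\lesssim\mu^{-1/2}\|\phi\|_{H^{1/2}(\omega)}$. The functional $\NN_v(\varphi)$ is a sum of two terms $\pm\lambda'\ip e{\varphi(\cdot,\pm a)}_\omega$. By the trace theorem we may take $\gamma\lesssim\lambda\mu^{-1/2}$. Hence
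\[
\lambda\lesssim M^{1/2}\big(\mu+\lambda\mu^{-1/2}\big)\lesssim M^{1/2}\lambda^{2/3},
\]
that is, $M\gtrsim\lambda^{2/3}$.

\textbf{Case (iii).} Choose a closed equilateral triangle in $\Omega$, and let $\mathcal P$ be its orthogonal product with $\R^{d-2}$. Denote the midpoints of its sides by $p_j$, with period $3$ in $j\in\mathbb Z$. For $j=1,2,3$, let $K_j$ be a small convex body on the outer side of the face of $\mathcal P$ through $p_j$. We require $\partial K_j$ to contain a neighbourhood of $p_j$ in that face. The remaining bodies are placed away from the triangle.

Let $L_j$ be the line through $p_j$ and $p_{j+1}$. Put $\ell=|p_{j+1}-p_j|$ and $\xi_j=(p_{j+1}-p_j)/\ell$. For $\lambda=(2n+1)\pi/(3\ell)$, set
\[
v_j(x)=(-1)^j\chi\big(\dist(x,L_j)^2\big)\exp\big(i\lambda(j\ell+\xi_j\cdot(x-p_j))\big),
\]
where $\chi$ is smooth, $\chi(0)=1$, and $\chi$ has small fixed support. The choice of $\lambda$ gives $v_{j+3}=v_j$. Reflection in the face through $p_{j+1}$ transforms $v_j$ into $-v_{j+1}$, and $v_{j+2}$ vanishes near this face. Therefore $v=\mathbf 1_{\mathcal P}(v_1+v_2+v_3)$ belongs to $H_K$. Each amplitude is constant along $\xi_j$, so \eqref{dir} holds with $\|f\|\lesssim1$ and $g=0$.

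On each face, the normal derivative of $v$ is $\lambda e^{i\lambda\xi\cdot x}$ times a function bounded in $C^1$ with fixed compact support. Here $\xi$ is tangent to the face and $|\xi|=\frac12$. This derivative is $O(\lambda)$ in $L^2$ and $O(1)$ in $H^{-1}$, hence $O(\lambda^{1/2})$ in $H^{-1/2}$. So we may take $\gamma\lesssim\lambda^{1/2}$. Then $\lambda\lesssim M+M^{1/2}\lambda^{1/2}$, and $M\gtrsim\lambda$.
\end{proof}

\appendix
\section{Stability criteria and trace inequalities}

\begin{Theorem}\label{T-A}
Let $A$ generate a contraction semigroup on a Hilbert space, and assume that $i\R\subset\rho(A)$.
\begin{enumerate}
\item[(i)] {\rm(Arendt--Batty \cite{AB})} The semigroup is strongly stable.
\item[(ii)] {\rm(Huang \cite{H}, Pr\"uss \cite{P})} It is exponentially stable if and only if $\sup_{\lambda\in\R}\|(i\lambda-A)^{-1}\|<\infty$.
\item[(iii)] {\rm(Borichev--Tomilov \cite{BT})} For $s>0$, one has $\|(i\lambda-A)^{-1}\|=O(|\lambda|^s)$ as $|\lambda|\to\infty$ if and only if $\|e^{tA}A^{-1}\|=O(t^{-1/s})$ as $t\to\infty$.
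\end{enumerate}
\end{Theorem}

The following argument is standard; see for instance \cite{BS}.

\begin{lemma}\label{L-low}
If $s>0$ and $M(\lambda_n)\gtrsim\lambda_n^s$ along a sequence $\lambda_n\asymp n$, then $\E(t)\gtrsim t^{-2/s}$ for large $t$.
\end{lemma}
\begin{proof}
For large $n$ there are unit vectors $U_n\in D(\A)$ with $\|(i\lambda_n-\A)U_n\|\le Cn^{-s}$. Then $\|U_n\|_{D(\A)}\lesssim n$, and Duhamel's formula gives $\|e^{t\A}U_n\|\ge1-Ctn^{-s}$. Choose $n\asymp t^{1/s}$ so that $Ctn^{-s}\le\frac12$.
\end{proof}

Finally, for a bounded Lipschitz domain $O$, $\varphi\in H^1(O)$ and $0<s\le1$,
\begin{equation}\label{trace}
\|\varphi\|_{\partial O}^2+s^{-1}\|\varphi\|^2_{\{x\in O:\,\dist(x,\partial O)<s\}}\le C_O\|\varphi\|_O\|\varphi\|_{H^1(O)} .
\end{equation}
The bound for the first term follows from \cite[Theorem 1.5.1.10]{G}. The second is obtained by integrating the same bound over translates of the boundary graphs in local charts.

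\end{document}
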